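# Real-Time Sequential Convex Programming without Strong Regularity or Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one convex quadratic program per sample can stabilize a nonlinear plant at any prescribed exponential rate, from the zero initial guess, even if the linearized plant is not stabilizable. The method is real-time sequential convex programming (RTSCP) with a rescaled terminal weight and a randomly perturbed linearization point, and the guarantee holds with probability arbitrarily close to one. Locally, we characterize the plants on which the method attains a square-root overshoot bound. The result is semiglobal for two-step nonholonomic systems with drift and for the underactuated hovercraft.

## 1 Introduction and motivation

We study the parametric optimal control problem

$$\min_u\ J(\xi,u):=\int_0^T e^{\alpha t}\big(|x|^2+|u|^2\big)\,dt\quad\text{s.t.}\quad g(\xi,u):=x(T)=0, \tag{P($\xi$)}$$

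where $T,\alpha>0$, $u(t)\in\mathbf R^m$, and $x(t)\in\mathbf R^n$ solves

$$\dot x=f(x)+G(x)u,\qquad x(0)=\xi. \tag{1}$$

General positive definite weights reduce to this form by linear changes of $x$ and $u$.

In model predictive control (MPC), $\xi$ is the measured state and changes at every sample. The real-time iteration [7] and the RTSCP method of Tran Dinh, Savorgnan and Diehl [18] solve a single convex approximation per sample. The contraction estimate of [18] requires a strongly regular solution, weak nonlinearity and a nearby starting point. The closed-loop theory [8, 11, 20] likewise requires a warm start and a Lipschitz solution map that defines a stabilizing feedback.

Brockett's theorem [3] rules out such a feedback for many vehicles. One of them is the hovercraft that serves as the example in [18], and the scheme used there does not stabilize it asymptotically (Section 5). For such plants, quadratic costs can fail even under global optimization [13]. Tailored costs restore stability [6, 10], but these results assume that a nonconvex problem is solved to optimality at each sample.

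Other approaches also leave this case open. Suboptimal MPC [15] needs a feasible initial plan. The analysis of stationary points in [19] needs stabilizable linearizations and a matching condition. Newton and continuation methods for nonholonomic systems [4, 12, 17] rely on inputs along which the linearization is controllable, as does the return method [5].

**Contribution.** We prove a contraction estimate for a variant of RTSCP that needs no regular solution, no rank condition on the constraint Jacobian and no warm start (Theorem 1). Started from the zero plan, the closed loop satisfies

$$|x(t)|+|u(t)|\le C|\xi_0|^{1/2}e^{-\mu t},\qquad t\ge0, \tag{2}$$

with prescribed $\mu>0$ and with probability as close to one as desired. This holds:

- locally, for every plant for which bounds of the form (2) can be met by *some* open-loop inputs, a condition that is also necessary (Theorem 2);
- on any bounded set and with any horizon $T$, for two general classes of plants and for the hovercraft (Theorems 3 and 4).

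As in [20], the sampling time must be small. To our knowledge, no earlier stability theorem for a real-time iteration covers these plants from a cold start.

Three known ideas are used. The weight $e^{\alpha t}$ comes from [2], the Morse index of abnormal extremals from [1], and the use of noise to leave saddle points from [9, 14]. The main difficulty is that the escape from saddles must be uniform while the horizon moves and the terminal weight tends to infinity.

Section 2 describes the method and Section 3 proves the contraction estimate. Section 4 verifies its assumptions, and Section 5 treats the hovercraft.

## 2 The dithered RTSCP method

Let $\|\cdot\|$ be the $L^2$-norm and $U_N$ the space of inputs that are constant on $N$ equal subintervals of $[0,T]$. The tuning parameters are $\nu,\rho,\sigma>0$, an integer $D$, and a multiple $N$ of $D$. The sampling time is $h=T/N$, and $t_k=kh$. With $L$ a Lipschitz constant of $f$, put

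$$c_0:=\alpha+2L+e^{\alpha T},\qquad \theta:=\tfrac14\sqrt{\alpha/c_0}.$$

The merit function $V(\xi,u)$ is the largest root of

$$V^2=JV+\nu^2|g|^2. \tag{3}$$

Thus $\max\{J,\nu|g|\}\le V\le J+\nu|g|$.

A *dither* is an element $w\in U_D$ whose $mD$ entries are independent and equal to $\pm(mT)^{-1/2}$ with equal probability. It has mean zero and norm one. For every linear functional $\ell$ and every unit vector $v\in U_D$,

$$\mathbf E\,\ell(w)^2\ge \ell(v)^2/(mD). \tag{4}$$

**Initialization.** Measure $\xi_0$. Set $u^0:=0\in U_N$ and $k:=0$.

**Iteration.**

1. Evaluate $V_k:=V(\xi_k,u^k)$. Set $\chi_k:=1$ if $\nu|g(\xi_k,u^k)|\ge\theta V_k$, and $\chi_k:=0$ otherwise.
2. Draw a dither $w_k$ independently of the past. Set $\tilde u:=u^k+\chi_k\sigma\sqrt{V_k}\,w_k$.
3. Let $x^{\rm lin}$ be the linearization at $\tilde u$ of the map $u\mapsto x(\cdot\,;\xi_k,u)$. Compute the solution $u^+$ of the convex quadratic program
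$$\min_{u\in U_N}\ \int_0^Te^{\alpha t}\big(|x^{\rm lin}|^2+|u|^2\big)dt+\frac{\nu^2}{V_k}|x^{\rm lin}(T)|^2+\rho\|u-\tilde u\|^2. \tag{5}$$
4. Apply the first piece of $u^+$. Shift the remaining pieces and append zero to obtain $u^{k+1}$. Measure $\xi_{k+1}$, increase $k$, and return to Step 1.

If $V_k=0$, we set $\chi_k=0$ and $u^+=0$. We allow nonanticipating disturbances with $|\xi_{k+1}-x(h;\xi_k,u^+)|\le\eta$.

**Remark 1.** The method uses only first derivatives. It has no line search, acceptance test or terminal controller.

**Remark 2.** With $\sigma=0$ and a fixed terminal weight, it is the regularized Gauss–Newton form of RTSCP with single shooting.

## 3 Contraction estimate

Let $\mathcal L:=J+p\cdot g$ be the Lagrange function. Primes on $J$, $g$ and $\mathcal L$ denote derivatives in $u\in L^2$. The *index* of $\mathcal L''$ is the largest dimension of a subspace of $L^2$ on which it is negative definite. Define

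$$\Lambda(R):=\sup\big\{|p| : J(\xi,u)\le R,\ \mathcal L'=0,\ \operatorname{ind}\mathcal L''\le n\ \text{ for some }(\xi,u)\big\}.$$

The equation $g=0$ is not required in this definition. Our assumptions are:

- **(A1)** $f$ and $G$ are smooth and globally Lipschitz, and $f(0)=0$.
- **(A2)** The numbers $R,\nu>0$ satisfy $2\theta\nu>\Lambda(R)$ and $\nu^2\ge2R$.

Whenever $\Lambda(R)$ is finite, (A2) holds for large $\nu$. It permits a rank-deficient $g'$ and unbounded sets of multipliers. It only asks that large multipliers occur at saddle points.

We write $A=f'(0)$ and $B=G(0)$, and denote by $\mathcal C$ the controllable subspace of $(A,B)$. The symbol $\mathbf E_k$ is the expectation given the history before $w_k$ is drawn.

**Theorem 1 (Contraction Theorem).** *Under (A1) and (A2) there are $D$, $\rho$ and an integer $K$ with the following property. Let $\sigma\le K^{-13}$, $h\le\sigma^7$, $\eta\le\sigma^4R$ and $q:=K^{-5}\sigma^{-2}$. Put $\kappa=K$ if $\chi_k=1$ and $\kappa=1$ otherwise. Whenever $V_k\le R$,*

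$$\big(\mathbf E_kV_{k+\kappa}^{\,q}\big)^{1/q}\le e^{-\alpha\kappa h/4}\,V_k+3\sigma^{-4}\eta. \tag{6}$$

*Proof.* Part 1 finds a direction of descent and Part 2 analyzes one sample. Part 3 shows that $K$ consecutive samples exploit this direction, and Part 4 deduces (6).

The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the plant and on $T,\alpha,R,\nu$. They do not depend on $K,\sigma,h$ or the state. We take $K$ large compared with them, which also makes $\sigma$ and $h$ small.

We use two standard facts about (1). First, by Gronwall's lemma, the map $(\xi,u)\mapsto x$ from $\mathbf R^n\times L^2$ to continuous functions has derivatives of order at most three that are bounded on bounded sets. Applying the lemma from a time at which $|x|^2\le J/T$ gives

$$\|x\|_\infty+\|u\|\le C\sqrt J\qquad\text{if }J\le4R. \tag{7}$$

Second, if $\xi_j\to\xi$ and $u_j\rightharpoonup u$ weakly, then $x$ and its first and second derivatives in fixed directions converge uniformly. This follows from the Arzelà–Ascoli theorem, because (1) and its variational equations are affine in $u$.

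**Part 1.** We claim that there are $D$ and $\gamma>0$ such that, whenever $J(\xi,u)\le R$ and $2\theta\nu\le|p|\le2\nu$, some unit vector $v\in U_D$ satisfies

$$\text{(i)}\ \ |\mathcal L'v|\ge\gamma\qquad\text{or}\qquad\text{(ii)}\ \ g'v=0,\quad \mathcal L''[v,v]\le-\gamma. \tag{8}$$

These triples $(\xi,u,p)$ form a compact set when $u$ carries the weak topology. By (A2), at each of them either $\mathcal L'\neq0$ or $\mathcal L''$ is negative definite on a subspace of dimension $n+1$.

By density, the corresponding vector or subspace can be chosen in some $U_{2^j}$. By the second fact above, it serves a neighborhood of the triple with a uniform margin. A finite subcover yields $D$ and $\gamma$, since every subspace of dimension $n+1$ contains a unit vector of $\ker g'$.

**Part 2.** Let $0<V:=V_k\le2R$.

*Step 2.1: the convex subproblem.* With $u=u^k+\sqrt V z$ and $x=x(\cdot\,;\xi_k,u)$, define

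$$F(z):=\Big(V^{-1/2}e^{\alpha t/2}(x,u),\ \ \nu x(T)/V\Big)\in L^2\times\mathbf R^n.$$

By (3), $\|F(0)\|=1$. There is $\beta\ge1$, independent of $V$, such that $\|F''\|,\|F'''\|\le\beta$ on $\|z\|\le2$. The first derivative, however, may be of order $V^{-1/2}$. We fix $\rho:=4\beta$.

Put $y=\chi_k\sigma w_k$. The objective of (5), divided by $V$, is

$$\mathsf m(z)=\|F(y)+F'(y)(z-y)\|^2+\rho\|z-y\|^2.$$

Let $z^+$ be its minimizer. Taylor's formula and optimality give

$$\mathsf m(0)\le1+2\rho\chi_k\sigma^2\le2,\qquad \mathsf m(0)-\mathsf m(z^+)=\rho\|z^+\|^2+\|F'(y)z^+\|^2.$$

In particular, $\|z^+\|^2$ and $\|z^+-y\|^2$ are at most $2/\rho$. The linearization error at $z^+$ is at most $\frac\beta2\|z^+-y\|^2$. Since $\sqrt2\beta+\beta^2/(2\rho)\le\rho$, it follows that $\|F(z^+)\|^2\le\mathsf m(z^+)$.

Moreover, $\|F(z^+)-F(0)\|\le\|F'(y)z^+\|+2\beta\|z^+\|$. Hence

$$\|F(z^+)\|^2\le1+2\rho\chi_k\sigma^2-c\Delta_k,\qquad \Delta_k:=\|z^+\|^2+\|F(z^+)-F(0)\|^2. \tag{9}$$

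*Step 2.2: the shift.* Let $J^+,g^+$ be the values at $(\xi_k,u^+)$. Let $\hat J,\hat g,\hat V$ be the values after the shift, without disturbance. Then

$$\hat J\le e^{-\alpha h}J^++he^{\alpha T+2Lh}|g^+|^2,\qquad|\hat g|\le e^{Lh}|g^+|.$$

Put $\Phi:=\hat J+\nu^2|\hat g|^2/V$. As $V\le\nu^2$,

$$\Phi/V\le e^{-\alpha h}\|F(z^+)\|^2+2c_0h\,(\nu|g^+|/V)^2.$$

The last square is at most $2$. If $\chi_k=0$, it is also at most $2\theta^2+2\Delta_k$, and then (9) gives $\Phi/V\le e^{-\alpha h}+\alpha h/4\le e^{-\alpha h/2}$.

By (3), $\hat V\le\Phi$ if $\hat V\ge V$, and $\hat V^2\le V\Phi$ if $\hat V\le V$. The merit function is Lipschitz in $\xi$ on bounded sets. Therefore

$$V_{k+1}\le(1-c\Delta_k+C\sigma^2)V_k+C\eta, \tag{10}$$

$$V_{k+1}\le e^{-\alpha h/4}V_k+C\eta\qquad\text{if }\chi_k=0. \tag{11}$$

Both estimates also hold when $V_k=0$, with $\Delta_k:=0$.

**Part 3.** Relabel the current sample as $0$, so that $u^0$ is now an arbitrary plan. Assume that $\chi_0=1$, $V:=V_0\le R$ and $\eta\le\sigma^4V$. Set

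$$\tau:=K^5\sigma^2,\qquad s:=K^3\sigma,\qquad\delta:=Kh\le\sigma^6,\qquad\mathcal E:=\{V_K>(1-\tau)V\}.$$

We shall prove that

$$\operatorname{Prob}(\mathcal E^c)\ge cK^{-3}. \tag{12}$$

*Step 3.1: on $\mathcal E$ the plan moves little.* Induction in (10) shows that, for every outcome,

$$V_k\le(1+CK\sigma^2)V\le2V,\qquad k\le K. \tag{13}$$

On $\mathcal E$, summing (10) gives $|V_k/V-1|\le C\tau$ and $\sum_{k<K}\Delta_k\le C\tau$. Hence $\sum_{k<K}\sqrt{\Delta_k}\le Cs$. The estimates in Steps 3.1–3.3 are made on $\mathcal E$.

We use absolute time. Let $\mathcal Z$ be the space of step functions of mesh $h$ on $[0,T+\delta]$, and extend all plans and dithers by zero. For $z\in\mathcal Z$, put $u_z=u^0+\sqrt Vz$ and let $x_z$ be its trajectory from $\xi_0$.

Define $z_k$ so that $u_{z_k}$ consists of the inputs applied before $t_k$, followed by the plan $u^k$ on $I_k:=[t_k,T+t_k]$. Let $\mathcal Z_k$ be the set of $z\in\mathcal Z$ that equal $z_k$ outside $I_k$. For such $z$, let $x_z^k$ be the trajectory of $u_z$ that starts from $\xi_k$ at time $t_k$, and put

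$$F_k(z):=\Big(V^{-1/2}e^{\alpha(t-t_k)/2}(x^k_z,u_z)\big|_{I_k},\ \ \nu x_z^k(T+t_k)/\sqrt{VV_k}\Big).$$

This is the map of Step 2.1, translated and rescaled by $\sqrt{V_k/V}$. Consequently $z_{k+1}$ minimizes over $\mathcal Z_k$ the function

$$\mathsf m_k(z):=\|F_k(y_k)+F_k'(y_k)(z-y_k)\|^2+\rho\|z-y_k\|^2,$$

where $y_k:=z_k+\chi_k\sigma\sqrt{V_k/V}\,w_k(\cdot-t_k)$. Furthermore,

$$\sum_{k<K}\Big(\|z_{k+1}-z_k\|+\|F_k(z_{k+1})-F_k(z_k)\|\Big)\le Cs. \tag{14}$$

Since $z_0=0$, both $z_k$ and $y_k$ are $O(s)$.

*Step 3.2: comparison with a fixed horizon.* Let $\mathcal U\subset\mathcal Z$ consist of the functions supported in $I:=[\delta,T]$. For $a\in\mathcal U$, let $\bar F(a)$ be $F_0(a)$ with its first component restricted to $I$.

Inputs outside $I$ cannot simply be discarded, because the terminal weight is unbounded. We move their linear effect into $I$. Define $\Pi:\mathcal Z\to\mathcal U$ by adding to $z\mathbf 1_I$ the element of $\mathcal U$ of least norm for which

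$$\int e^{-At}B\,(\Pi z-z)\,dt=0. \tag{15}$$

As $\delta\to0$, the Gramian of $e^{-At}B$ over $\mathcal U$ converges to the Gramian over $L^2(0,T)$, which is positive definite on $\mathcal C$. Thus $\Pi$ is well defined, linear and equal to the identity on $\mathcal U$, and

$$\|\Pi z-z\mathbf 1_I\|\le C\sqrt\delta\,\|z\|.$$

Separate the part of $F_k$ that lives on $I_k\setminus I$ as a second block. We claim that, for $z\in\mathcal Z_k$ with $\|z\|\le1$,

$$F_k(z)=\big(\Theta_k\bar F(\Pi z),\ r_k(z)\big)+O(\sigma^3). \tag{16}$$

Here

$$r_k(z):=V^{-1/2}e^{\alpha(t-t_k)/2}(0,u_z)\big|_{I_k\setminus I},\qquad \Theta_k:=\operatorname{diag}\big(e^{-\alpha t_k/2},\sqrt{V/V_k}\,e^{At_k}\big)=\mathrm{Id}+O(\tau).$$

To prove the claim, note that $x_z^k-x_z=O(K\eta)=O(\sigma^3V)$. The inputs $u_z$ and $u_{\Pi z}$ are $O(\sqrt V)$ in $L^2$ and differ by $O(\sqrt{\delta V})$ in $L^1$. Their trajectories are therefore uniformly $O(\sqrt V)$ and differ by $O(\sqrt{\delta V})$. This proves (16) except for the terminal component.

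For that component, put

$$\mathcal N(x,u):=f(x)-Ax+(G(x)-B)u.$$

For bounded states, $|\mathcal N(x,u)|\le C|x|(|x|+|u|)$ and

$$|\mathcal N(x,u)-\mathcal N(\bar x,\bar u)|\le C(|x|+|\bar x|+|u|)|x-\bar x|+C|\bar x||u-\bar u|.$$

In the variation of constants formula, the terms containing $B$ cancel by (15). Thus

$$e^{-A(T+t_k)}x_z(T+t_k)-e^{-AT}x_{\Pi z}(T)=\int_0^{T+t_k}\!e^{-At}\mathcal N(x_z,u_z)\,dt-\int_0^T\!e^{-At}\mathcal N(x_{\Pi z},u_{\Pi z})\,dt.$$

The right side is $O(\sqrt\delta\,V)$, which completes the proof of (16).

*Step 3.3: an affine recursion.* On $\mathcal U$ define

$$\langle a,b\rangle_*:=\rho\langle a,b\rangle+\langle\bar F'(0)a,\bar F'(0)b\rangle,\qquad H[a,b]:=\langle\bar F(0),\bar F''(0)[a,b]\rangle.$$

Define an operator $M$ and a vector $\bar a$ by

$$\langle Mb,a\rangle_*=\rho\langle b,a\rangle-H[b,a],\qquad\langle\bar a,a\rangle_*=-\langle\bar F(0),\bar F'(0)a\rangle.$$

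These objects depend only on the data at sample $0$. Since $\|H\|\le\beta$, the operator $M$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$, has spectrum in $[0,2]$, and satisfies $\|Mb\|_*\le C\|b\|$.

Put $a_k=\Pi z_k$ and $b_k=\Pi y_k$. By (14) and (16), $\|\bar F(a_k)-\bar F(0)\|\le Cs$. Taylor's formula then gives $\|a_k\|_*\le Cs$.

Let $z\in\mathcal Z_k$ with $z=O(s)$. The linearization of $F_k$ at $y_k$, evaluated at $z$, equals

$$F_k(y_k)+\tfrac12\big(F_k(z)-F_k(2y_k-z)\big)+O(s^3).$$

The same formula holds for $\bar F$ at $b_k$. By (16) and Taylor expansion at $0$, the linearization of $F_k$ therefore equals $\big(\Theta_k\ell_k(\Pi z),r_k(z)\big)+O(s^3)$, where

$$\ell_k(a):=\bar F(0)+\bar F'(0)a+\bar F''(0)[b_k,a]-\tfrac12\bar F''(0)[b_k,b_k].$$

Take $\zeta\in\mathcal U$ with $\|\zeta\|_*\le s$. Adding $\zeta$ to $z_{k+1}$ leaves $r_k$ unchanged and changes $\ell_k$ by $O(s)$. In the resulting change of $\mathsf m_k$, replacing $\Theta_k$ by the identity costs $O(\tau s)=O(s^3)$. Replacing $z_{k+1}-y_k$ by $a_{k+1}-b_k$ in the proximal term costs $O(\sqrt\delta s^2)$. Hence

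$$0\le\mathsf m_k(z_{k+1}+\zeta)-\mathsf m_k(z_{k+1})=\mathsf q_k(a_{k+1}+\zeta)-\mathsf q_k(a_{k+1})+O(s^3),$$

where

$$\mathsf q_k(a):=\|\bar F(0)+\bar F'(0)a\|^2+2H[b_k,a]+\rho\|a-b_k\|^2=\|a-Mb_k-\bar a\|_*^2+\text{const}.$$

Let $\epsilon=a_{k+1}-Mb_k-\bar a$, and choose $\zeta$ opposite to $\epsilon$ with $\|\zeta\|_*=\min\{s,\|\epsilon\|_*\}$. Then $\|\zeta\|_*\|\epsilon\|_*\le Cs^3$, so $\|\epsilon\|_*\le Cs^{3/2}$.

Each dither is bounded and has at most $D+1$ jumps. Thus $b_k=a_k+\chi_k\sigma\Pi w_k+O(s^3)$ in $L^2$. We conclude that, in the norm $\|\cdot\|_*$,

$$a_{k+1}=M(a_k+\chi_k\sigma\Pi w_k)+\bar a+O(s^{3/2}),\qquad a_0=0,\qquad a_k=O(s). \tag{17}$$

*Step 3.4: the first alternative.* Apply (8) at $(\xi_0,u^0)$ with $p=2\nu^2g/V$. This is allowed because $\chi_0=1$.

Put $\hat v=\Pi v$. As $v\in U_D$ is bounded, $\|\hat v-v\|\le C\sqrt\delta$. By (7), $g'=g'(0,0)+O(\sqrt V)$, and $g'(0,0)(\hat v-v)=0$ by (15). Hence $\|F_0'(0)(\hat v-v)\|\le C\sqrt\delta$.

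Now differentiate $\|F_0\|^2=(J+\nu^2|g|^2/V)/V$. On $\mathcal U$ this function differs from $\|\bar F\|^2$ by a constant, by causality. We obtain

$$-2\langle\bar a,\hat v\rangle_*=V^{-1/2}\mathcal L'v+O(\sqrt\delta).$$

If $\mathcal E$ is nonempty, (17) with $k=0$ gives $\|\bar a\|_*\le Cs$. Since $\|\hat v\|_*\le CV^{-1/2}$, this yields $|\mathcal L'v|\le Cs<\gamma$. So in case (i) of (8) the event $\mathcal E$ is empty, and (12) holds.

*Step 3.5: the second alternative.* In case (ii), $g'v=0$ implies $\|\hat v\|_*\le C$. Differentiating twice gives

$$\langle(M-\mathrm{Id})\hat v,\hat v\rangle_*=-\|\bar F'(0)\hat v\|^2-H[\hat v,\hat v]=-\tfrac12\mathcal L''[v,v]+O(\sqrt\delta)\ge\gamma/4.$$

Thus, for some $c>0$, the spectral component of $\hat v$ in $[1+c,2]$ has squared norm at least $\gamma/8$. Divide this interval into $K$ equal parts. One of them, with left endpoint $\lambda\ge1+c$, carries a component $\psi$ with $\|\psi\|_*^2\ge\gamma/(8K)$. It satisfies

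$$\|M^j\psi\|_*\le3\lambda^K\|\psi\|_*\quad(j\le K),\qquad\langle M^K\psi,\hat v\rangle_*\ge\lambda^K\|\psi\|_*^2.$$

For every outcome, define

$$Z:=\frac{\sigma}{\lambda^K\|\psi\|_*}\sum_{k<K}\chi_k\big\langle M^{K-1-k}\psi,\,M\Pi w_k\big\rangle_*.$$

Its terms are martingale differences bounded by $C\sigma$. By (4), the first has variance at least $c\sigma^2/K$. Hence $\mathbf EZ=0$, $\mathbf EZ^2\ge c\sigma^2/K$ and $|Z|\le CK\sigma$.

Solve (17) and take the inner product with $\psi$. For a deterministic number $Z_0$, we obtain on $\mathcal E$

$$|Z+Z_0|\le Cs\lambda^{-K}+CKs^{3/2}\le C\sigma/K,$$

where we used $\sigma\le K^{-13}$. If $\mathcal E$ is nonempty, then $|Z_0|\le CK\sigma$, and so

$$c\sigma^2/K\le\mathbf E(Z+Z_0)^2\le C\sigma^2/K^2+CK^2\sigma^2\operatorname{Prob}(\mathcal E^c).$$

This proves (12).

**Part 4.** If $\chi_k=0$, then (6) follows from (11). If $\chi_k=1$ and $\eta>\sigma^4V_k$, iterating (10) keeps the merit below $2R$ and gives $V_{k+K}\le2V_k+CK\eta\le3\sigma^{-4}\eta$.

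In the remaining case Part 3 applies. Since $q=1/\tau$, (12) and (13) yield

$$\mathbf E_k(V_{k+K}/V_k)^q\le e^{C/K^4}\operatorname{Prob}(\mathcal E)+e^{-1}\operatorname{Prob}(\mathcal E^c)\le1-cK^{-3}.$$

As $qKh\le\sigma^5$, the right side is at most $e^{-q\alpha Kh/4}$. This proves (6). ∎

**Corollary 1.** *In the setting of Theorem 1, let $\eta=0$, $u^0=0$ and $V(\xi_0,0)\le R/2$. With probability at least $1-2^{-q}$, the closed loop satisfies (2) with $\mu=\alpha/8$. On the same event, the inputs and states predicted by (5) at sample $k$ are bounded by $C|\xi_0|^{1/2}e^{-\mu t_k}$.*

*Proof.* Assume $\xi_0\ne0$. Let $k_0=0$ and $k_{j+1}=k_j+\kappa$, with $\kappa$ evaluated at $k_j$. Stop the process $(e^{\alpha t_{k_j}/4}V_{k_j}/V_0)^q$ when it first exceeds $2^q$. By (6), the stopped process is a nonnegative supermartingale. The maximal inequality and (13) give, with probability at least $1-2^{-q}$,

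$$V_k\le4e^{-\alpha t_k/4}V_0\le Ce^{-\alpha t_k/4}|\xi_0|\qquad\text{for all }k.$$

The bounds on the states follow from (7) and Step 2.1.

For the inputs, let a bar denote averaging over the cells of $U_N$. The optimality condition of (5) is

$$\big(\overline{e^{\alpha t}}+\rho\big)u^+=\rho\tilde u-\bar b,\qquad b(t)=G(\tilde x(t))^T\Big(\Psi(T,t)^Tp+\int_t^T\Psi(t',t)^Te^{\alpha t'}x^{\rm lin}(t')\,dt'\Big).$$

Here $\tilde x$ is the trajectory of $\tilde u$, $\Psi$ is the transition matrix of the linearization, and $p=\nu^2x^{\rm lin}(T)/V_k$.

Since $\mathsf m(z^+)\le2$, we have $|p|\le C$ and $\|x^{\rm lin}\|\le C\sqrt{V_k}$. Hence $b=b_0+O(\sqrt{V_k})$ uniformly, where $b_0=B^Te^{A^T(T-t)}p$. The optimality condition then shows that $\|\bar b_0\|\le C\sqrt{V_k}$.

The function $b_0$ lies in a fixed finite-dimensional space of smooth functions, so $\|b_0\|_\infty\le C\|\bar b_0\|$ for small $h$. Therefore

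$$\|u^{k+1}\|_\infty\le\|u^+\|_\infty\le\frac{\rho}{1+\rho}\|u^k\|_\infty+C\sqrt{V_k}.$$

Summing this recursion gives the bound on the inputs. ∎

**Remark 3.** Let $\Omega$ be a convex set of states and inputs with the origin in its interior. For small $\xi_0$, the constraint $(x^{\rm lin}(t),u(t))\in\Omega$ can be added to (5) without changing the iterates on the event of Corollary 1. Constraints that become active are not covered. The exponents 13 and 7 in Theorem 1 are not meant as tuning rules.

## 4 Plants that satisfy the assumptions

Near the origin, the method attains (2) whenever any controller can do so.

**Theorem 2.** *Under (A1), the following statements are equivalent.*

*(a) For every $\mu>0$ there is $C$ such that every sufficiently small $\xi_0$ admits an open-loop input satisfying (2).*

*(b) There is $T$ such that, for every $\alpha>0$, $\Lambda(R)$ is finite for some $R>0$.*

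*(c) For all $\mu,\varepsilon>0$ there are a horizon, a tuning and a constant $C$ such that, from every sufficiently small $\xi_0$, the undisturbed closed loop satisfies (2) with probability at least $1-\varepsilon$.*

*Proof.* Corollary 1 with $\alpha=8\mu$ and small $\sigma$ shows that (b) implies (c). Clearly (c) implies (a). We assume (a) and prove (b).

*Step 1.* Let $Q(x,u)=\frac12f''(0)[x,x]+(G'(0)x)u$ be the quadratic part of $\mathcal N$. A *loop* is a solution $(X,U)$ of $\dot X=AX+BU$ on a bounded interval with $X=0$ at both ends.

Fix a unit vector $\psi\perp\mathcal C$ and put $\psi(t)=e^{-A^Tt}\psi$, so that $B^T\psi(t)=0$. Apply (a) with $\mu>\|A\|$ and $\xi_0=\epsilon\psi$. Then $\psi(t)\cdot x(t)\to0$, and hence

$$\int_0^\infty\psi(t)\cdot\mathcal N(x,u)\,dt=-\epsilon.$$

Along a sequence $\epsilon\to0$, the functions $u/\sqrt\epsilon$ converge weakly to some $U$, and $x/\sqrt\epsilon$ converge locally uniformly to some $X$. The limit satisfies $\dot X=AX+BU$, $X(0)=0$ and $|X|+|U|\le Ce^{-\mu t}$. Since $Q$ is affine in $u$,

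$$\int_0^\infty\psi(t)\cdot Q(X,U)\,dt=-1.$$

At a large time $t'$, steer $X(t')\in\mathcal C$ to zero in one time unit and stop. This changes the integral by $O(e^{(\|A\|-2\mu)t'})$, so we obtain a loop with negative integral. The same loop serves all nearby $\psi$. By compactness and extension by zero, loops of one length $T_0$ serve all nonzero $\psi\perp\mathcal C$. If $\mathcal C=\mathbf R^n$, take $T_0=1$.

*Step 2.* Let $T=(n+1)T_0$ and $0\ne p\perp\mathcal C$. We have

$$p\cdot g''(0,0)[U,U]=2\int_0^Tp\cdot e^{A(T-t)}Q(X,U)\,dt.$$

On each interval $[jT_0,(j+1)T_0]$, place the loop that belongs to $e^{A^T(T-jT_0)}p$. These loops do not overlap, so this form has index at least $n+1$.

Suppose that $\Lambda(R)=\infty$ for all $R>0$. Then there are stationary triples of index at most $n$ with $J_j\to0$ and $|p_j|\to\infty$. By (7), $(\xi_j,u_j)\to0$ in norm. Along a subsequence $p_j/|p_j|\to p$, and $p\cdot g'(0,0)=0$, which means $p\perp\mathcal C$. But then $\mathcal L''/|p_j|\to p\cdot g''(0,0)$ contradicts the bound on the index. ∎

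Driftless plants that need brackets of length three, such as the kinematic car, violate (a) and lie outside our results.

We turn to large initial states. Let $G_i$ denote the columns of $G$.

**Theorem 3.** *Assume (A1), and fix $T,\alpha>0$. If $\Lambda(R)=o(R)$ as $R\to\infty$, then for every bounded set of initial states and every $\varepsilon>0$ there is one tuning for which, from each of these states, the undisturbed closed loop satisfies (2) with $\mu=\alpha/8$ and probability at least $1-\varepsilon$.*

*The condition $\Lambda(R)=o(R)$ holds in each of the following cases.*

*(a) $G$ is constant, and the controllability Gramians on $[0,T]$ of the linearizations along all trajectories are uniformly positive definite.*

*(b) The functions $f''$, $G$, $G'$, $G''$, $G'''$ are bounded, and for some $c>0$ and all $x,p$,*

$$|G(x)^Tp|^2+\sum_{i<j}\big(p\cdot[G_i,G_j](x)\big)^2\ge c|p|^2. \tag{18}$$

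Case (a) includes the swing-up of a torque-driven pendulum. Case (b) includes the unicycle, also with an unstable drift.

*Proof.* On a bounded set, $V(\xi,0)\le C_1(1+\nu)$ with $C_1$ independent of $\nu$. Take $R=2C_1(1+\nu)$. Then (A2) holds for large $\nu$, and Corollary 1 applies.

From now on, constants do not depend on $R$. The equation $\mathcal L'=0$ reads

$$2e^{\alpha t}u+G^T\lambda=0,\qquad-\dot\lambda=\Big(f'+\sum_iu_iG_i'\Big)^T\lambda+2e^{\alpha t}x,\qquad\lambda(T)=p. \tag{19}$$

If $X$ is the first variation of the state in the direction $v$, then

$$\mathcal L''[v,v]=\int_0^T\Big(2e^{\alpha t}(|X|^2+|v|^2)+\lambda\cdot\Big(f''+\sum_iu_iG_i''\Big)[X,X]+2\sum_iv_i\,\lambda\cdot G_i'X\Big)dt. \tag{20}$$

*Case (a).* The transition matrices $\Psi$ are uniformly bounded, so $\lambda(t)=\Psi(T,t)^Tp+O(\sqrt R)$. By (19), $\|G^T\lambda\|=O(\sqrt R)$. The bound on the Gramians gives $|p|=O(\sqrt R)$.

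*Case (b).* Suppose that there are $\epsilon>0$ and a sequence of stationary triples of index at most $n$ with $J\le R\to\infty$ and $P:=|p|\ge\epsilon R$. Since $G$ is bounded, $\|x\|_\infty=O(\sqrt R)$, and so $f(x)/P\to0$ uniformly. Rescale by

$$s=P(t-T),\qquad\hat x=x-x(T),\qquad\hat\lambda=\lambda/P,\qquad\hat u=u/P.$$

Along a subsequence, $G(x(T)+\cdot)\to\hat G$ in $C^2_{\rm loc}$ and $p/P\to\hat p$. Equations (1) and (19) converge to the Hamiltonian system of $-\frac14e^{-\alpha T}|\hat G(\hat x)^T\hat\lambda|^2$. Along its solutions $|\hat u|$ is constant, so they exist for all $s$. The rescaled solutions therefore converge locally uniformly on $(-\infty,0]$.

Before the limit, $\int|\hat u|^2ds=\|u\|^2/P\le1/\epsilon$. The constant value of $|\hat u|$ in the limit must thus be zero. Hence $\hat x\equiv0$, $\hat\lambda\equiv\hat p$ and $\hat G(0)^T\hat p=0$. By (18), after renumbering the inputs,

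$$b:=\hat p\cdot(\hat G_2'\hat G_1-\hat G_1'\hat G_2)(0)\ne0.$$

Let $W(s)$ be Lipschitz and compactly supported in $(-\infty,0)$, with only its first two components nonzero. For $v(t)=P\dot W(s)$ we have $X\to\hat G(0)W$, and (20) gives

$$\mathcal L''[v,v]/P\ \longrightarrow\ 2e^{\alpha T}\int|\dot W|^2ds+2b\int W_1\dot W_2\,ds.$$

The limit is negative if $W$ runs slowly, in the suitable direction, around a circle through the origin. Taking $n+1$ translates of $W$ with disjoint supports contradicts the bound on the index. ∎

## 5 Example: parking an underactuated hovercraft

After a linear change of the two fan thrusts, the model of [16, 18] reads

$$\dot y=v,\qquad\dot v=a\,\mathbf e(\varphi),\qquad\dot\varphi=\omega,\qquad\dot\omega=b. \tag{21}$$

Here $y,v\in\mathbf R^2$, $\mathbf e(\varphi)=(\cos\varphi,\sin\varphi)$, and $(a,b)$ is the input. Thus $n=6$ and (A1) holds.

Let the craft rest at $y=(0,y_2)$ with $\varphi=0$, and let the plan be the constant trajectory with zero thrust. In the linearized dynamics, continuous or Euler-discretized, the inputs do not affect $y_2$. With the diagonal weights of [18], the convex subproblem returns the same plan. That closed loop therefore has equilibria arbitrarily close to the origin, for every horizon and sampling time. The same happens for our method if $\sigma=0$.

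The square root in (2) cannot be improved for this plant. Suppose that a trajectory from this resting state satisfies $|x|+|u|\le\epsilon e^{-\mu t}$. Then

$$|y_2(0)|=\Big|\int_0^\infty t\,a\sin\varphi\,dt\Big|\le C\epsilon^2.$$

**Theorem 4.** *For the plant (21), any $T,\alpha>0$ and any positive definite weights, $\Lambda(R)=O(R^{7/8})$ as $R\to\infty$. Hence the conclusion of Theorem 3 holds for the hovercraft.*

*Proof.* Consider a stationary triple of index at most $6$ with $J\le r^2$, where $r\ge1$. Formulas (19) and (20) hold with the weights inserted. They give

$$\|\lambda_v\cdot\mathbf e\|+\|\lambda_\omega\|\le Cr. \tag{22}$$

Up to terms that are $O(r)$ in $L^2$, they also give

$$\dot\lambda_y=0,\qquad\dot\lambda_v=-\lambda_y,\qquad\dot\lambda_\varphi=-a\,\lambda_v\cdot\mathbf e^\perp,\qquad\dot\lambda_\omega=-\lambda_\varphi,$$

where $\mathbf e^\perp=d\mathbf e/d\varphi$. In particular, $\lambda_v(t)=p_v+(T-t)p_y+O(r)$ uniformly.

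*Step 1.* A variation $(\delta a,\delta b)$ produces $\|\delta\varphi\|_\infty\le C\|\delta b\|$ and $\|X\|_\infty\le C(\|\delta a\|+r\|\delta b\|)$. By (20) and (22),

$$\mathcal L''\le C_1\|\delta a\|^2+Cr^2\|\delta b\|^2+2\int_0^T\delta a\,\delta\varphi\,\lambda_v\cdot\mathbf e^\perp dt.$$

Let $\delta b$ range over the polynomials of degree at most $6$, and set $\delta a=-\delta\varphi\,\lambda_v\cdot\mathbf e^\perp/C_1$. Using $(\lambda_v\cdot\mathbf e^\perp)^2=|\lambda_v|^2-(\lambda_v\cdot\mathbf e)^2$ and (22), we find on this seven-dimensional space

$$\mathcal L''\le Cr^2\|\delta b\|^2-c\int_0^T\delta\varphi^2\,|p_v+(T-t)p_y|^2dt\le\big(Cr^2-c|(p_y,p_v)|^2\big)\|\delta b\|^2.$$

The last inequality follows by compactness, since a product of nonzero polynomials is nonzero. The bound on the index now forces $|(p_y,p_v)|\le Cr$.

*Step 2.* It follows that $\|\lambda_v\|_\infty\le Cr$ and $\|\dot\lambda_\varphi\|\le Cr^2$. On the final interval of length $l=Tr^{-1/2}$, two integrations give

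$$\lambda_\omega(t)=p_\omega+(T-t)p_\varphi+O(r^{5/4}).$$

Taking the $L^2$-norm on this interval and using (22), we get $\sqrt l\,(|p_\omega|+l|p_\varphi|)\le Cr$. Hence $|p|\le Cr^{7/4}$, which is the claim. ∎

The thrust and position bounds used in [18] contain the origin in their interior. By Remark 3, they can be kept in the subproblems for all initial states near the parking position.
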